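\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\cT}{\mathcal T}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cF}{\mathcal F}
\newcommand{\cC}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\varepsilon}
\newcommand{\sa}{\mathsf a}
\newcommand{\sbb}{\mathsf b}
\newcommand{\scc}{\mathsf c}
\newcommand{\sd}{\mathsf d}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator*{\osc}{osc}

\title{Approximate Exploration at Every Scale of Abstraction}
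\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Exploring through a state abstraction is fast, but the abstraction limits how good the agent can become. \citet{taiga2018} quantified this trade-off for pseudo-count bonuses, and asked whether one agent could combine the speed of coarse abstractions with the accuracy of fine ones. We show that it can. Given nested abstractions with known error bounds, our agent meets the following guarantee in a single run, for all the abstractions and all accuracies $\epsilon\le1$ at once. If an abstraction with state space $\cX$ has error at most a constant times $\epsilon$, the agent is $\epsilon$-optimal on all but $\tilde O(\kappa|\cX||\cA|/(\epsilon^2(1-\gamma)^3))$ steps, where $\kappa$ measures the distortion of the pseudo-counts. For constant $\kappa$ this is the minimax rate, and the finer abstractions add nothing to it. We also sharpen the known bound on $\kappa$. Finally, we prove that the error bounds are needed: without them, keeping the speed of a coarse abstraction can cost exponentially many mistakes.
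\end{abstract}

\section{Introduction}

A reinforcement learning agent that treats every state separately needs an amount of experience at least proportional to the number of states. Practical methods avoid this cost by sharing experience between states. Pseudo-counts \citep{bellemare2016}, for instance, replace visit counts by estimates read off a density model. Sharing speeds up exploration, but it also hides distinctions that an optimal agent would have to make.

\citet{taiga2018} analysed this compromise through state abstraction. Their main result concerns MBIE-EB \citep{strehl2008} run with a pseudo-count bonus on an abstraction with state space $\cX$ and error $g$. For $\epsilon=g$, it states that the agent is $3g$-optimal on all but
\begin{equation}\label{eq:old}
\tilde O\Big(\frac{\sbb^2\sd}{\sa^2\scc}\cdot\frac{|\cX|^2|\cA|}{\epsilon^3(1-\gamma)^6}\Big)
\end{equation}
steps, where $\sa,\sbb,\scc,\sd$ describe how well the density model tracks the data. The user has to commit to one abstraction, and so to one compromise between speed and accuracy. Their paper closes by asking whether an adaptive scheme can avoid this commitment.

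We give such a scheme. Our agent receives a hierarchy of abstractions with state spaces $\cX_k$ and error bounds $g_k$. It is not given a target accuracy. Under the same assumption on the density models, with high probability, for \emph{every} $k$ and \emph{every} $\epsilon\in(0,1]$ with $\epsilon\ge Cg_k$, it is $\epsilon$-optimal on all but
\[
\tilde O\Big(\frac{\sbb\,\sd}{\sa\,\scc}\cdot\frac{|\cX_k||\cA|}{\epsilon^2(1-\gamma)^3}\Big)
\]
steps. Here $C$ is an absolute constant. Up to logarithms and the first factor, this is the best possible bound even for an agent that is told $k$ and $\epsilon$ in advance. All data come from one trajectory of the ground environment.

Switching to a finer abstraction after a while does not achieve this. A fine learner makes large mistakes while it explores, and their number grows with its own state space. Nor can the coarse learner finish first, since the trajectory may enter a new region arbitrarily late. We instead run one learner per accuracy level, confine its values to a band around those of the previous level, and audit it on fresh transitions. The audits limit the damage that fine levels can do, and they eventually stop intervening.

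Like the original agent, ours is told how accurate its abstractions are. We end by showing that no agent can have a polynomial guarantee of this form without such information.

\section{Background and Notations}

The ground MDP is $\langle\cS,\cA,\cT,\cR,\gamma\rangle$, with $\cS$ finite, $2\le|\cA|<\infty$ and $\gamma\in(0,1)$. The transitions $\cT$ and the rewards $\cR(s,a)\in[0,1]$ are unknown. We write $V^*,Q^*$ for the optimal values, $h=1-\gamma$ and $H=1/h$.

\subsection{Approximate state abstraction}

An abstraction is a surjection $\phi:\cS\to\cX$, and $G(x)=\phi^{-1}(x)$ is the class of $x$. We call $z=(x,a)\in\cX\times\cA$ a \emph{cell}. Functions on $\cX$ are also read as functions on $\cS$. Write $\osc$ for maximum minus minimum.

\begin{definition}
A number $g$ is an \emph{error bound} for $\phi$ if $g\ge H\eta_R+H^2\eta_T$, where
\[
\eta_R=\max_{x,a}\osc_{s\in G(x)}\cR(s,a),\qquad
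\eta_T=\max_{x,a}\sum_{x'\in\cX}\osc_{s\in G(x)}\cT(s,a,G(x')).
\]
A \emph{hierarchy} is a finite list of abstractions $\phi_k:\cS\to\cX_k$, each refining the one before, together with error bounds $g_k$.
\end{definition}

For a model similarity abstraction with parameter $\eta$ \citep{abel2016}, one can take $g=H\eta+H^2|\cX|\eta$. This is within a factor $1/\gamma$ of the value error $g(\eta)$ that \citet{taiga2018} derive for these abstractions. The identity has error bound $0$.

\subsection{Optimal exploration}

The agent follows a single infinite trajectory. Let $\cF_t$ be the history up to and including $s_t$, and let $\E_t=\E[\,\cdot\mid\cF_t]$. The value of agent $\mathbf A$ at time $t$ is $V^{\mathbf A_t}(s_t)=\E_t\sum_{r\ge0}\gamma^r\cR(s_{t+r},a_{t+r})$.

\begin{definition}[\citealp{kakade2003,strehl2008}]
Step $t$ is an \emph{$\epsilon$-mistake} if $V^{\mathbf A_t}(s_t)<V^*(s_t)-\epsilon$. The \emph{sample complexity} $T(\epsilon)$ is the total number of $\epsilon$-mistakes.
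\end{definition}

\citet{lattimore2012} proved that the worst-case sample complexity is $\Omega(|\cS||\cA|H^3/\epsilon^2)$. We use this only as a benchmark.

\subsection{Pseudo-counts}

Consider a density model over the cells of an abstraction, trained on the first $t$ cells visited. Let $N$ be the number of visits to a cell $z$. Let $\rho$ be the probability the model gives to $z$, and $\rho'$ the probability it would give after one more observation of $z$. The pseudo-count of $z$ is
\[
\hat N=\frac{\rho(1-\rho')}{\rho'-\rho}.
\]
For the empirical frequencies $\mu=N/t$ and $\mu'=(N+1)/(t+1)$, this formula returns $N$. If $\rho=1$ we set $\hat N=t$. Each abstraction of the hierarchy has its own density model, and we need only the following property.

\begin{assumption}\label{ass:count}
There are constants $0<\kappa_-\le1\le\kappa_+$ such that, for every abstraction of the hierarchy, every visited cell always satisfies $\kappa_-(N+1)\le\hat N+1\le\kappa_+(N+1)$. We call $\kappa=\kappa_+/\kappa_-$ the \emph{distortion}.
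\end{assumption}

\section{Approximate exploration with a hierarchy of abstractions}\label{sec:agent}

We now describe the agent. Its inputs are the hierarchy, the density models, $\kappa_+$ and a confidence parameter $\delta\in(0,1)$. Its values are scaled by $h$, so that they lie in $[0,1]$. Time is divided into blocks $e=0,1,\dots$ of $\tau=\lfloor H\rfloor$ steps. The environment is never reset.

\subsection{Levels}

Let $\bar p=\lceil\log_2H\rceil$, and for $i\ge0$ let
\[
\ve_i=\frac{2^{-i}}{100(\bar p+1)},\qquad
\lambda_i=\min\Big\{\ve_i,\frac{10^{-5}h}{(i+1)^3}\Big\},\qquad w_i=100\ve_i .
\]
\emph{Level $i$} exists if $hg_k\le\ve_i$ for some $k$, and it then uses the first such abstraction. Let $M_i$ be its number of cells, which is non-decreasing in $i$. Put $L_i=C_L\log(M_iH/(\ve_i\delta))$, where $C_L$ is a large absolute constant. Let $\bar n_i$ be the least power of two that is at least $M_iL_i/(h\lambda_i)^2$.

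Every level observes every transition. Level $i$ is not consulted before block $i$, so it can be created at that point by replaying the history.

\subsection{Planning}

Values are recomputed at the start of each block, in increasing order of level. For a cell $z$ of level $i$ with $N\ge1$ visits, let $n$ be the largest power of two not exceeding $\min\{N,\bar n_i\}$. The cell is \emph{saturated} if $n=\bar n_i$. Its \emph{statistics} are the mean reward $\hat\cR$ and the empirical next-class distribution $\hat\cT$ of its first $n$ visits, and the pseudo-count $\hat N$ recorded just after the $n$-th visit. Define
\[
\tilde Q^i[V](z)=\min\Big\{1,\ h\hat\cR+\gamma\hat\cT V+\frac{2\kappa_+L_i}{\lambda_i(\hat N+1)}\Big\}.
\]
The bonus is dropped for saturated cells, and $\tilde Q^i[V](z)=1$ for unvisited cells. The bands are given by
\[
\psi_i^\pm(v)=v\pm(20\ve_i-2\lambda_iv^2).
\]
With $V^i_{\rm old}$ the previous value function, initially $1$, level $i$ solves
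\begin{equation}\label{eq:plan}
\begin{aligned}
Q^i(z)&=\text{the point of }\big[\psi^-_{i-1}(Q^{i-1}(z)),\ \psi^+_{i-1}(Q^{i-1}(z))\big]\text{ closest to }\tilde Q^i[V^i](z),\\
V^i(x)&=\min\Big\{V^i_{\rm old}(x),\ \psi^+_{i-1}(V^{i-1}(x)),\ \max_aQ^i(x,a)\Big\}.
\end{aligned}
\end{equation}
At level $0$ the constraints involving level $i-1$ are omitted. The right-hand side is a monotone $\gamma$-contraction in $V^i$, so the solution is unique.

\subsection{Auditing and acting}

The bands bound the loss that a fine level can cause in one step, but such losses could add up over the horizon. To prevent this, each level $i\ge1$ is audited. Let
\[
D^i=\psi^+_{i-1}(V^{i-1})-\psi^-_i(V^i),\qquad d^i=\psi^+_{i-1}(Q^{i-1})-\psi^-_i(Q^i).
\]
If both levels are accurate, then $\gamma\cT D^i\le d^i$. The audit tests this inequality, evaluating each function only on transitions observed after that function was chosen.

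Put $m=\lceil2(\bar p+1)HL_i\rceil$ and $m_p=2^pm$. Each cell keeps a log of pairs, each made of a function and a next class. Suppose the cell $z_t$ visited at time $t$ has log $(D_1,x_1),\dots,(D_{\ell-1},x_{\ell-1})$. Set $D_\ell=D^i$, and $D_r=0$ for $r\le0$. Define
\begin{gather*}
F_p=D_{\ell-m_p}-D_{\ell-m_{p+1}}\quad(0\le p<\bar p),\qquad F_{\bar p}=D_{\ell-m_{\bar p}},\\
\hat D=\sum_{p\le\bar p:\ m_p<\ell}\ \frac1{m_p}\sum_{r=\ell-m_p}^{\ell-1}F_p(x_r),\qquad
S^i_t=|D_\ell-D_{\ell-m}|+\sum_{p<\bar p}2^{-p}|F_p| .
\end{gather*}
The number $\hat D$ estimates $\cT D^i$, and the function $S^i_t$ measures how outdated this estimate may be. After the transition, level $i$ receives the \emph{score}
\[
\alpha^i_t=\min\big\{w_i,\ (\gamma\hat D-d^i(z_t)-3hw_i)_+\big\}+S^i_t(s_{t+1}).
\]
The pair formed by $D_\ell$ and the class of $s_{t+1}$ is then appended to the log, unless $D_{\ell-m_{\bar p}}=\dots=D_\ell$.

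Once the scores of level $i$ within a block sum to more than $w_i$, the level is \emph{suspended} for the rest of that block. At a time $t$ in block $e$, let $K_t$ be the largest existing level $i\le e$ such that none of the levels $1,\dots,i$ is suspended. The agent plays an action that maximizes $Q^{K_t}(s_t,\cdot)$. If no level exists, it acts arbitrarily.

\section{Under- and over-exploration with pseudo-counts}

A pseudo-count that is too large makes the bonus too small, and the agent may stop exploring too early. Scaling the bonus by $\kappa_+$ prevents this, and $\kappa$ bounds the extra exploration that results. We first bound $\kappa$ under the assumption made by \citet{taiga2018}.

\begin{assumption}[\citealp{taiga2018}, Assumption 1]\label{ass:tcb}
There are $\sa,\sbb,\scc,\sd>0$ such that, for all histories and cells,
$\sa\mu\le\rho\le\sbb\mu$ and $\scc(\mu'-\mu)\le\rho'-\rho\le\sd(\mu'-\mu)$.
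\end{assumption}

\begin{theorem}\label{thm:count}
If the density models satisfy Assumption~\ref{ass:tcb}, then Assumption~\ref{ass:count} holds with $\kappa_-=6\sa/(7\sd)$ and $\kappa_+=6\sbb/(5\scc)$. In particular $\kappa=7\sbb\sd/(5\sa\scc)$.
\end{theorem}

The distortion is thus linear in $\sbb/\sa$, where \eqref{eq:old} is quadratic.\footnote{Theorem 2 of \citet{taiga2018} displays the constants $\sa^2\scc$ and $\sbb^2\sd$. Its proof yields $\sa^2/\sd$ and $\sbb^2/\scc$, which have the same ratio.} Assumption~\ref{ass:count} is also strictly weaker than Assumption~\ref{ass:tcb}. The add-one estimator has $\hat N=N+1$, but it violates Assumption~\ref{ass:tcb} because it gives mass to unvisited cells.

We can now state our main result.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ for which the following holds. Run the agent of Section~\ref{sec:agent} in the ground MDP, with a hierarchy whose density models satisfy Assumption~\ref{ass:count}. With probability at least $1-\delta$, simultaneously for all $k$ and all $\epsilon>0$ with $Cg_k\le\epsilon\le100H/\log_2(4H)$,
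\[
T(\epsilon)\le\tilde O\Big(\frac{\kappa\,|\cX_k||\cA|\,(1+\epsilon)}{\epsilon^2(1-\gamma)^3}\Big).
\]
The notation hides factors polylogarithmic in $|\cX_k|$, $|\cA|$, $H$, $1/\epsilon$ and $1/\delta$. The bound does not depend on $|\cS|$, or on the number or sizes of the abstractions finer than $\phi_k$.
\end{theorem}

The upper limit on $\epsilon$ always exceeds $1$. For $\epsilon\le1$ and constant $\kappa$, the bound matches the lower bound of \citet{lattimore2012} up to logarithms, as is seen by taking $\phi_k$ to be the identity. If the hierarchy ends with the identity, then $T(\epsilon)$ is finite for every $\epsilon>0$. The agent therefore has no accuracy floor, yet its large mistakes are as few as a coarse abstraction allows.

The theorem also improves \eqref{eq:old} in its original setting. That bound combines Proposition 2 and Theorem 3 of \citet{taiga2018}, and its proof treats the agent as running in the abstract MDP. There the identity is exact, so Theorem~\ref{thm:main} applies with $g_1=0$. Their triangle inequality then gives the same accuracy $3g$, and \eqref{eq:old} shrinks by a factor of order $(\sbb/\sa)|\cX|H^3/\epsilon$ for $\epsilon\le1$. Data collected in the ground MDP are not independent samples from any abstract MDP \citep{starre2023}. Theorem~\ref{thm:main} covers this harder case too, with $C$ in place of $3$. Our proof gives $C=10454$, which we have not tried to reduce.

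Two ideas drive the proof. First, the value functions of a level decrease over time, so their level sets are nested. One union bound over nested families of sets then controls the total estimation error, at a cost linear in the number of cells. Second, the loss of the agent is measured against a single level $j$. Each finer level $i$ adds a difference of $D^i$, which telescopes, and its scores, which suspension caps at $O(w_i)$ per block. Together the finer levels cost $O(\ve_j)$ per block, however inaccurate they are.

\section{Exploration without error bounds}

One might hope that the agent could find out for itself which abstractions are accurate. This fails even for a hierarchy made of the one-class abstraction and the identity.

\begin{proposition}\label{prop:lower}
Let $\ell\ge11$ and $B\ge1$ be integers, and let $H=10\ell$. There are MDPs $\mathcal M_0,\dots,\mathcal M_{16B}$, on a common set of $16B(\ell+1)+1$ states and two actions, with the following properties.
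\begin{itemize}
\item In $\mathcal M_0$, the one-class abstraction has error bound $0$.
\item If an agent, possibly randomized, has $T(1/4)\le B$ with probability at least $15/16$ in $\mathcal M_0$, then in some $\mathcal M_i$ it has $T(1/4)>2^{\ell-8}$ with probability greater than $1/2$.
\end{itemize}
\end{proposition}

Suppose an agent has sample complexity polynomial in the size of the coarse abstraction whenever that abstraction is exact. Then we may take $B$ polynomial in $\ell$. The ground state space has polynomial size, yet the agent makes exponentially many mistakes in one of the $\mathcal M_i$. So the question of \citet{taiga2018} has a positive answer when error bounds are supplied, and a negative one when they are not.

\section{Related Work}

Exploration through one fixed abstraction was studied by \citet{li2009} and \citet{taiga2018}. \citet{starre2023} pointed out that abstracted samples are dependent, and used martingale inequalities to analyse \textsc{Rmax} with such data. We handle the dependence in the same way. \citet{dong2019} proved episodic regret bounds under the weaker assumption that only $Q^*$ is nearly constant on cells, which our theorem does not cover. In metric spaces, \citet{kakade2003metric} and \citet{pazis2013} obtained PAC bounds at a prescribed accuracy. Adaptive refinement has mistake bounds in deterministic domains \citep{bernstein2008} and regret bounds in episodic ones \citep{sinclair2020}. We know of no earlier bound on the sample complexity of exploration in stochastic discounted MDPs that is optimal at every level of a hierarchy.

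Without abstraction, \citet{lattimore2012} obtained $\tilde O(|\cS|^2|\cA|H^3/\epsilon^2)$ for general transitions. \citet{zhang2021} obtained $\tilde O(|\cS||\cA|H^{5.5}/\epsilon^2)$, and the minimax rate when $\epsilon$ is below an inverse polynomial in $|\cS|$, $|\cA|$ and $H$. They evaluate the agent's current stationary policy. These algorithms are tuned to one $\epsilon$. Guarantees for all $\epsilon$ at once were introduced for episodic problems by \citet{dann2017}, and \citet{he2021} obtained them for linear models by keeping one estimator per accuracy level. With the identity alone, Theorem~\ref{thm:main} is such a guarantee for discounted MDPs, at the minimax rate for all $\epsilon\le1$.

Several of our tools are borrowed. The bonus of order $1/N$, and the use of a quadratic shift of the values to absorb variances, come from the quasi-optimism of \citet{lee2025}. Decreasing value estimates appear in Delayed Q-learning \citep{strehl2006}. The audit's estimator is a multi-scale form of variance reduction \citep{sidford2018,zhang2021}. Sharing one union bound among all cells is close in spirit to \citet{zhang2024}. Trusting a fine estimate only while it agrees with coarser ones is the principle of \citet{lepski1991}.

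When the quality of the abstractions is unknown, regret bounds are available for communicating environments \citep{ortner2014}. \citet{modi2020} showed that selecting among exponentially many abstractions is hard. Proposition~\ref{prop:lower} uses the classical combination lock and needs only two abstractions. Its source of hardness is that an agent must be near-optimal at almost every step.

\subsection*{Conclusion}

Given a hierarchy with error bounds, an agent does not have to choose between speed and accuracy. One run with pseudo-count bonuses attains the minimax sample complexity of every abstraction, up to logarithms and the distortion of the counts. That last factor is the price of using a density model, since exact counts give $\kappa=1$. We do not know whether the factor $1+\epsilon$ can be removed, how small $C$ can be, or whether the result extends to abstractions that are not nested or that preserve only $Q^*$.

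\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:count}}

\begin{proof}
Summing $\sa\mu\le\rho\le\sbb\mu$ over all cells gives $\sa\le1\le\sbb$. Summing over the cells other than $z$ gives $\sa(1-\mu)\le1-\rho\le\sbb(1-\mu)$. The same inequalities hold for $\rho'$ and $\mu'$.

Start from one visit to another cell and append $z$ repeatedly. Both $\mu$ and $\rho$ go from $0$ to $1$ in the limit, so summing their increments gives $\scc\le1\le\sd$. Hence $\kappa_-\le1\le\kappa_+$. This settles the case $N=t$, in which $\rho=1$ and $\hat N=N$.

Now let $1\le N<t$. Then $0<\mu'-\mu\le\frac{t-1}{t(t+1)}\le\frac16$, and
\[
\frac{\hat N}{N}=\frac{\rho}{\mu}\cdot\frac{1-\rho'}{1-\mu'}\cdot\frac{\mu'-\mu}{\rho'-\rho},\qquad
\frac{\hat N+1}{N+1}=\frac{\rho'}{\mu'}\cdot\frac{1-\rho}{1-\mu}\cdot\frac{\mu'-\mu}{\rho'-\rho}.
\]
In each product, the first two factors lie in $[\sa,\sbb]$ and the third lies in $[1/\sd,1/\scc]$.

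In the first product, $\rho+1-\rho'\le1$ and $\mu+1-\mu'\ge5/6$, so one of the first two factors is at most $6/5$. Thus $\hat N\le\kappa_+N$, and so $\hat N+1\le\kappa_+(N+1)$. In the second product, $\rho'+1-\rho\ge1$ and $\mu'+1-\mu\le7/6$, so one of the first two factors is at least $6/7$. Thus $\hat N+1\ge\kappa_-(N+1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Notation.}
Let $v^*=hV^*$ and $q^*=hQ^*$. At a ground pair $(s,a)$, let $\cT f$ and $\Var f$ be the mean and variance of $f$ at the next state, and put
\[
\cB f=h\cR+\gamma\cT f,\qquad \nu f=h+\gamma\cT(f^2)-(\cB f)^2 .
\]
A subscript $t$ means evaluation at $(s_t,a_t)$, using the functions of the block that contains $t$. We drop the level index when only one level is involved.

Jensen's inequality gives $\nu f\ge\gamma\Var f$. For constants $c,c'$, and for $|f|,|f'|\le1$,
\begin{align}
\cB(f+c+c'f^2)&=\cB f+\gamma c+c'\big[(\cB f)^2+\nu f-h\big],\label{eq:shift}\\
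|\nu f-\nu f'|&\le4\gamma\cT|f-f'|.\label{eq:nulip}
\end{align}
On $[0,1]$, the maps $\psi^\pm$ are increasing and $(1+4\lambda)$-Lipschitz, and $18\ve\le\pm(\psi^\pm(v)-v)\le20\ve$.

The abstraction of a level satisfies $h\eta_R+\eta_T\le h\ve$. The next-class laws of two ground pairs in one cell are within $\eta_T$ in $\ell_1$. So, for a function $f$ of the class with $|f|\le1$, the value of $\cB f$ varies by at most $h\ve$ within a cell.

Choose one representative state per class. Let $\bar v,\bar q$ be the scaled optimal values of the abstract MDP that uses the rewards and transitions of these representatives. Then $\|\bar q-q^*\|_\infty\le h\ve+\gamma\|\bar q-q^*\|_\infty$, so $\|\bar q-q^*\|_\infty\le\ve$ and $\|\bar v-v^*\|_\infty\le\ve$. Define
\[
\chi(v)=v+\lambda v^2-5\ve,\qquad f^\circ=\chi(\bar v).
\]
The function $f^\circ$ is not random, and it satisfies $|f^\circ|\le1$ and $\bar v-5\ve\le f^\circ\le\bar v$.

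\begin{lemma}\label{lem:structure}
The following hold on every trajectory.
\begin{enumerate}
\item[(i)] $V^i$ and $Q^i$ take values in $[0,1]$, and $V^i$ is non-increasing in time.
\item[(ii)] For $i\ge1$, $\psi^-_{i-1}(V^{i-1})\le V^i\le\psi^+_{i-1}(V^{i-1})$. Moreover $D^i,d^i\in[0,w_i]$ and $0\le\alpha^i_t\le4w_i$.
\item[(iii)] The tuple $(V^0,\dots,V^i)$ changes at most $\Gamma_i=\sum_{l\le i}M_l(1+\log_2\bar n_l)$ times. Each log of level $i$ has at most $m_{\bar p}(\Gamma_i+1)$ entries.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The value $Q^i(z)$ lies between $\tilde Q^i[V^i](z)$ and $Q^{i-1}(z)$. By induction on $i$, the contraction \eqref{eq:plan} therefore preserves $[0,1]$-valued functions. Also $V^i\le V^i_{\rm old}$.

(ii) Each of the three terms defining $V^i$ is at least $\psi^-_{i-1}(V^{i-1})$. For the first, use induction over blocks and (i). For the third, use $\max_aQ^{i-1}\ge V^{i-1}$. It follows that $0\le D^i\le40\ve_{i-1}+20\ve_i=w_i$, and likewise for $d^i$. Hence $S^i_t\le3w_i$ and $\alpha^i_t\le4w_i$.

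(iii) If no statistics of levels $0,\dots,i$ have changed, the old values still solve \eqref{eq:plan}. The statistics of a cell of level $l$ change at most $1+\log_2\bar n_l$ times. While $D^i$ stays constant, a log gains at most $m_{\bar p}$ entries.
\end{proof}

For a list of visits to a cell, $\hat\cT$ denotes the empirical next-class law. We write $\bar\cT$ and $\overline{\Var}$ for the averages of $\cT$ and $\Var$ over the ground pairs actually visited.

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta/2$, the following hold at every level, whenever the visits concerned have taken place. In (a) and (b), $n<\bar n$ is any power of two, and the first $n$ visits to each cell are used.
\begin{enumerate}
\item[(a)] For every cell, $|\hat\cT f^\circ-\bar\cT f^\circ|\le\lambda\overline{\Var}f^\circ+L/(\lambda n)$.
\item[(b)] For every set $Z$ of cells and every family $(B_z)_{z\in Z}$ of sets of classes that is totally ordered by inclusion,
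\[
\sum_{z\in Z}n\big(|\hat\cT_z(B_z)-\bar\cT_z(B_z)|-\lambda\bar\cT_z(B_z)\big)\le ML/\lambda .
\]
\item[(c)] For the first $\bar n$ visits to every cell, $|\hat\cT(B)-\bar\cT(B)|\le h\lambda$ for all sets $B$ of classes.
\item[(d)] Consider $m_p$ consecutive entries of a log, starting at entry $r$. Let $F=D_r-D_{r-m_p}$ if $p<\bar p$, and $F=D_r$ if $p=\bar p$. Then $|\hat\cT F-\bar\cT F|\le2^{-p-1}\bar\cT|F|+2wL/m$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the following form of the inequality of \citet{freedman1975}. Let $\xi_t$ be martingale differences with conditional variances $\sigma_t^2$, and let $\theta>0$ satisfy $\theta|\xi_t|\le1$. Then $\exp\sum_t(\theta\xi_t-\theta^2\sigma_t^2)$ is a supermartingale. Hence, with probability at least $1-\exp(-L')$, all partial sums satisfy $\sum\xi_t\le\theta\sum\sigma_t^2+L'/\theta$. Whether a step belongs to one of the lists above is decided before its next state is drawn.

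For (a), take $\theta=\lambda$ and $L'=L$, with both signs.

For (b), fix $Z$, the sets $B_z$ and a sign for each cell. Form a single martingale from the signed, centred indicators of $B_z$ over the first $n$ visits to all $z\in Z$. The variance of an indicator is at most its mean. Take $\theta=\lambda$ and $L'=ML$. A nested family consists of initial segments of some ordering of the level's set $\cX$ of classes. So there are at most $|\cX|!\,(2|\cX|+3)^M\le\exp(ML/2)$ choices, and a union bound leaves failure probability at most $\exp(-L/2)$.

For (c), the Azuma--Hoeffding inequality and a union over $B$ give failure probability at most $2^{|\cX|+1}\exp(-2ML)$.

For (d), $F$ is known before the first transition of the window, and $|F|\le w$, so $\Var F\le w\cT|F|$. Take $\theta=2^{-p-1}/w$ and $L'=L$.

By Lemma~\ref{lem:structure}(iii), the number of choices of cell, $n$, $p$ and $r$ at level $i$ is at most a fixed polynomial in $M_i,H,1/\ve_i,L_i$. For $C_L$ large enough, level $i$ therefore fails with probability at most $\delta\ve_i$. Finally, $\sum_i\ve_i\le1/2$.
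\end{proof}

Let $\sigma$ be the first time $t$ at which one of these inequalities, involving only transitions recorded in $\cF_t$, fails. This is a stopping time, and $\Pr(\sigma<\infty)\le\delta/2$.

Write $\hat\cB f=h\hat\cR+\gamma\hat\cT f$. Before $\sigma$, a visited unsaturated cell satisfies, at each of its ground pairs,
\begin{equation}\label{eq:fixed}
|\hat\cB f^\circ-\cB f^\circ|\le\lambda\,\nu f^\circ+\frac L{\lambda n}+2h\ve .
\end{equation}
This follows from (a), since $\overline{\Var}f^\circ\le\Var f^\circ+4\eta_T$ and $\cB f^\circ$ varies by at most $h\ve$ within the cell. By Assumption~\ref{ass:count}, the bonus of such a cell lies between $L/(\lambda n)$ and $2\kappa L/(\lambda n)$. By (c), a saturated cell satisfies
\begin{equation}\label{eq:sat}
|\hat\cB f-\cB f|\le3h\ve\quad\text{for every function $f$ of the class with }|f|\le1 .
\end{equation}

\begin{lemma}\label{lem:opt}
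Before $\sigma$, every level satisfies $V\ge f^\circ\ge v^*-6\ve$ and $Q\ge q^*-6\ve$.
\end{lemma}

\begin{proof}
At the representative of a cell, \eqref{eq:shift} gives
\[
\cB f^\circ=\chi(\bar q)+5h\ve+\lambda\nu\bar v-\lambda h\ge\chi(\bar q)+4h\ve+\lambda\nu\bar v .
\]
By \eqref{eq:nulip}, $\lambda\nu f^\circ\le\lambda\nu\bar v+20\lambda\ve\le\lambda\nu\bar v+h\ve$. Combine these with \eqref{eq:fixed} and the lower bound on the bonus, or with \eqref{eq:sat}. As $\chi(\bar q)\le1$, we obtain $\tilde Q[f^\circ]\ge\chi(\bar q)$ in every cell.

Now use induction over blocks, and over levels within a block. We have $V^i_{\rm old}\ge f^\circ$. For $i\ge1$ we also have $\psi^+_{i-1}(Q^{i-1})\ge q^*+12\ve_{i-1}\ge\chi(\bar q)$, and likewise $\psi^+_{i-1}(V^{i-1})\ge f^\circ$. Since $\max_a\chi(\bar q)=f^\circ$, the monotone contraction \eqref{eq:plan} maps $f^\circ$ to a function that is at least $f^\circ$. Its fixed point is therefore at least $f^\circ$. It follows that $Q^i\ge\chi(\bar q)\ge q^*-6\ve_i$.
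\end{proof}

Before $\sigma$, the function $u=V-f^\circ$ thus takes values in $[0,2]$ and is non-increasing in time. For $t<\sigma$ we define errors $\xi_t$ and $y_t$ at each level, according to the status of the visited cell at the start of the block. Let $C_1=5226$.
\begin{itemize}
\item If the cell is unvisited, $y_t=\xi_t=1$. If it is saturated, $y_t=\xi_t=0$.
\item Otherwise, let $o_t=(|\hat\cT u-\bar\cT u|-\lambda\bar\cT u)_+$, and put
\[
\xi_t=\min\Big\{1,\ \frac{3\kappa L}{\lambda n}+o_t\Big\},\qquad y_t=\xi_t+5\lambda(\gamma\cT_tu-C_1\ve)_+ .
\]
\end{itemize}
Let $Y^i_t=\sum_{l\le i}y^l_t$.

\begin{lemma}\label{lem:bellman}
At every level, $\sum_{t<\sigma}\xi_t\le(1+\log_2\bar n)M(\tau+5\kappa L/\lambda)$. Moreover, for $t<\sigma$,
\begin{equation}\label{eq:subsuper}
\psi^-_i(Q^i_t)\le\cB_t\psi^-_i(V^i)+2Y^i_t,\qquad
\psi^+_i(Q^i_t)\ge\cB_t\psi^+_i(V^i)-2Y^i_t .
\end{equation}
\end{lemma}

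\begin{proof}
\emph{Total error.} A cell is treated as unvisited on at most $\tau$ visits. It uses a given sample size $n<\bar n$ on at most $n+\tau$ visits. Fix $n$. For each cell $z$, let $o_z$ be the largest $o_t$ among these visits before $\sigma$, and let $u_z$ be the function attaining it.

The functions $u_z$ are totally ordered. So for each $r$, the sets $\{u_z>r\}$ are nested. Apply Lemma~\ref{lem:conc}(b) to these sets, with $Z=\{z:o_z>0\}$, and integrate over $r\in[0,2]$. Since $u_z=\int_0^2\one\{u_z>r\}\,dr$, this gives $\sum_zn\,o_z\le2ML/\lambda$. As $\xi_t\le1$, sample size $n$ contributes at most $M\tau+3\kappa ML/\lambda+2ML/\lambda$. Summing over $n$ proves the first claim.

\emph{The estimate before clipping.} We show that
\begin{equation}\label{eq:raw}
|\tilde Q[V]_t-\cB_tV|\le\lambda\nu_tV+6h\ve+y_t .
\end{equation}
The left side is at most $1$, which settles the case $\xi_t=1$. Saturated cells are covered by \eqref{eq:sat}. Otherwise, the left side is at most the bonus plus
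\[
|\hat\cB f^\circ-\cB_tf^\circ|+\gamma|\hat\cT u-\cT_tu| .
\]
Bound the first term by \eqref{eq:fixed}, and use $\nu_tf^\circ\le\nu_tV+4\gamma\cT_tu$. For the second, $|\bar\cT u-\cT_tu|\le2\eta_T$ gives $|\hat\cT u-\cT_tu|\le o_t+\lambda\cT_tu+3h\ve$. The total is at most $\lambda\nu_tV+5h\ve+5\lambda\gamma\cT_tu+\xi_t$. Since $5C_1\lambda\le h$, this proves \eqref{eq:raw}.

\emph{Clipping.} Let $\zeta^0=y^0_t$ and $\zeta^i=y^i_t+(1+4\lambda_{i-1})\zeta^{i-1}$. We prove by induction on $i$ that
\begin{equation}\label{eq:clip}
|Q^i_t-\cB_tV^i|\le\lambda_i\nu_tV^i+6h\ve_i+\zeta^i .
\end{equation}
For $i=0$ this is \eqref{eq:raw}. Assume it for $i$. By \eqref{eq:shift},
\[
\cB_t\psi_i^\pm(V^i)=\psi_i^\pm(\cB_tV^i)\mp\big(20h\ve_i+2\lambda_i\nu_tV^i-2\lambda_ih\big).
\]
By \eqref{eq:clip} and the Lipschitz bound,
\[
|\psi_i^\pm(Q^i_t)-\psi_i^\pm(\cB_tV^i)|\le2\lambda_i\nu_tV^i+12h\ve_i+(1+4\lambda_i)\zeta^i .
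\]
As $\lambda_i\le\ve_i$, these two facts give \eqref{eq:subsuper} with $(1+4\lambda_i)\zeta^i$ in place of $2Y^i_t$.

By Lemma~\ref{lem:structure}(ii), $\cB_tV^{i+1}$ is then within $(1+4\lambda_i)\zeta^i$ of the interval used to define $Q^{i+1}_t$. The point $Q^{i+1}_t$ lies between $\tilde Q^{i+1}[V^{i+1}]_t$ and the projection of $\cB_tV^{i+1}$ onto that interval. With \eqref{eq:raw}, this gives \eqref{eq:clip} for $i+1$.

Finally, $\prod_l(1+4\lambda_l)\le2$, so $(1+4\lambda_i)\zeta^i\le2Y^i_t$.
\end{proof}

The next lemma says that the scores detect violations of $\gamma\cT D^i\le d^i$, and that their total is bounded.

\begin{lemma}\label{lem:audit}
For every level $i\ge1$ and every $t<\sigma$,
\[
\gamma\cT_tD^i-d^i_t\le\E_t\alpha^i_t+6hw_i,\qquad
\E_t\alpha^i_t\le4Y^i_t+2\cT_tS^i_t .
\]
Moreover, $\sum_t\cT_tS^i_t\le10(\bar p+1)mM_i$ on every trajectory.
\end{lemma}

\begin{proof}
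We have $\sum_pF_p=D_{\ell-m}$, and $F_p=0$ when $m_p\ge\ell$. By Lemma~\ref{lem:conc}(d), the window average of $F_p$ differs from $\cT_tF_p$ by at most $2^{-p}\cT_t|F_p|+2wL/m+2\eta_Tw$. Sum over $p$, using
\[
2^{-\bar p}\le h,\qquad 2(\bar p+1)L/m\le h,\qquad 2(\bar p+1)\eta_T\le h .
\]
The result is
\begin{equation}\label{eq:track}
|\hat D-\cT_tD|\le\cT_tS_t+3hw .
\end{equation}
The first inequality of the lemma follows from \eqref{eq:track} and $\gamma\cT_tD-d_t\le w$.

By \eqref{eq:subsuper} at levels $i-1$ and $i$,
\[
\gamma\cT_tD^i=\cB_t\psi^+_{i-1}(V^{i-1})-\cB_t\psi^-_i(V^i)\le d^i_t+4Y^i_t .
\]
With \eqref{eq:track}, this gives the second inequality.

For the last claim, fix a cell $(x,a)$. At visits that are not logged, $S_t=0$. For each class $x'$, the sequence $D_r(x')$ has total variation at most $5$. Indeed, its first jump is at most $w\le1$, and it is afterwards a difference of two monotone sequences of variation at most $2$. Summing over the visits to the cell therefore gives
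\[
\sum_tS_t(x')\le5\Big(m+\sum_{p<\bar p}2^{-p}m_p\Big)=5(\bar p+1)m .
\]
At each visit, the next-class law is dominated by the fixed measure $x'\mapsto\max_{s\in G(x)}\cT(s,a,G(x'))$. This measure has mass at most $1+\eta_T\le2$. Summing over cells finishes the proof.
\end{proof}

We now measure the agent against one level. Define
\[
U^i=\psi^-_i(V^i),\qquad \res^i_t=U^i(s_t)-\cB_tU^i .
\]
Let $t_e$ be the first step of block $e$.

\begin{lemma}\label{lem:block}
Let $j$ be a level, let $t<\sigma$ lie in a block $e\ge j$, and let $t'=\min\{\sigma,t_{e+1}\}$. Then
\[
\E_t\sum_{r=t}^{t'-1}\gamma^{r-t}\res^j_r\le1300\ve_j+\E_t\sum_{r=t_e}^{t'-1}\Big(2Y^j_r+4\sum_{i=1}^j\alpha^i_r\Big).
\]
\end{lemma}

\begin{proof}
Fix a step $r<\sigma$ of the block, and let $K=K_r$. Put
\[
\Delta^{i,\pm}=\psi_i^\pm(V^i(s_r))-\psi_i^\pm(Q^i_r).
\]
By \eqref{eq:subsuper}, $\res^i_r\le\Delta^{i,-}+2Y^i_r$. The action is greedy for level $K$, so $V^K(s_r)\le Q^K_r$ and $\Delta^{K,-}\le0$.

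Let $1\le i\le K$. The bands give $V^{i-1}(s_r)-Q^{i-1}_r\le2\sum_{l\ge i-1}20\ve_l=80\ve_{i-1}$. Hence
\[
\Delta^{i-1,-}-\Delta^{i-1,+}=4\lambda_{i-1}\big(V^{i-1}(s_r)^2-(Q^{i-1}_r)^2\big)\le640\lambda_{i-1}\ve_{i-1}\le hw_i .
\]
By definition, $\Delta^{i-1,+}=\Delta^{i,-}+D^i(s_r)-d^i_r$. Lemma~\ref{lem:audit} then gives
\[
\Delta^{i-1,-}\le\Delta^{i,-}+D^i(s_r)-\gamma\cT_rD^i+\E_r\alpha^i_r+7hw_i .
\]

For $i>K$ we use instead the identity $\res^i_r=\res^{i-1}_r+\Phi^i(s_r)-\gamma\cT_r\Phi^i$. Here $\Phi^i=U^i-U^{i-1}$ satisfies $|\Phi^i|\le40\ve_{i-1}+20\ve_i=w_i$.

Chaining the first relation when $j\le K$, and the second when $j>K$, we obtain in both cases
\begin{align*}
\res^j_r\le2Y^j_r&+\sum_{i>j}\one\{i\le K_r\}\big(D^i(s_r)-\gamma\cT_rD^i+\E_r\alpha^i_r+7hw_i\big)\\
&+\sum_{i=1}^j\one\{i>K_r\}\big(\Phi^i(s_r)-\gamma\cT_r\Phi^i\big).
\end{align*}
Multiply by $\gamma^{r-t}$, sum over $t\le r<t'$, and take $\E_t$. The indicators and the event $\{r<t'\}$ are $\cF_r$-measurable, so each conditional mean may be replaced by its realized value. Within a block, $K_r$ is non-increasing and the functions are fixed. Each indicator therefore selects an interval of times, on which the differences telescope.

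Consider a level $i>j$. The terms in $D^i$ contribute at most $w_i$. The scores are collected only while level $i$ is not suspended, so they contribute at most $w_i+4w_i$. The constant terms contribute at most $7h\tau w_i\le7w_i$. All such levels together contribute at most $13\sum_{i>j}w_i\le1300\ve_j$.

A level $i\le j$ contributes at most $2w_i$. As $e\ge j$, it contributes only if some level $l\le i$ is suspended at a step before $t'$. If $l$ is the lowest such level, the total is at most $\sum_{i\ge l}2w_i=4w_l$. By the suspension rule, this is at most $4\sum_{r=t_e}^{t'-1}\alpha^l_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: from residuals to loss.} Fix a level $j$. Let $W_t=hV^{\mathbf A_t}(s_t)$. It satisfies $0\le W_t\le v^*(s_t)$ and $W_t=h\cR_t+\gamma\E_tW_{t+1}$. Let $\Lambda_t=U^j(s_t)-W_t\le1$, with $U^j$ taken from the block containing $t$.

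Let $\cC_e$ be the event that $t_e<\sigma$ and at least one of the following holds: $e<j$; $\sigma\le t_{e+1}$; or $V^j$ changes at time $t_{e+1}$. At most $j+1+\Gamma_j$ of these events occur. Define
\[
Z^j_e=\one_{\cC_e}+\sum_{t_e\le r<\min\{\sigma,t_{e+1}\}}\Big(2Y^j_r+4\sum_{i=1}^j\alpha^i_r\Big).
\]
For $t<\sigma$ in block $e$, and with $U^j$ and $t'$ as in Lemma~\ref{lem:block},
\[
\Lambda_t=\E_t\Big[\sum_{r=t}^{t'-1}\gamma^{r-t}\res^j_r+\gamma^{t'-t}\big(U^j(s_{t'})-W_{t'}\big)\Big].
\]
The last term is at most $1$, and outside $\cC_e$ it equals $\gamma^{t_{e+1}-t}\Lambda_{t_{e+1}}$. Lemma~\ref{lem:block} gives
\begin{equation}\label{eq:rec}
\Lambda_t\le1300\ve_j+\E_t\big[Z^j_e+\gamma^{t_{e+1}-t}\one\{t_{e+1}<\sigma\}(\Lambda_{t_{e+1}})_+\big].
\end{equation}
For $e<j$ this holds trivially, since $Z^j_e\ge1$.

Define
\[
X'_e=\one\{t_e<\sigma\}(\Lambda_{t_e}-3900\ve_j)_+,\qquad X_t=\one\{t<\sigma\}(\Lambda_t-5200\ve_j)_+ .
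\]
We have $\gamma^\tau\le\exp(-1/2)\le2/3$. So \eqref{eq:rec} implies $X'_e\le\E_{t_e}[Z^j_e+\frac23X'_{e+1}]$, and $X_t\le\E_t[Z^j_e+X'_{e+1}]$ for $t$ in block $e$.

Fix a starting block $e_0$, and write $\E'=\E_{t_{e_0}}$. In Steps 1 and 2, sums over $e$ and $t$ start at $e_0$ and $t_{e_0}$. Let $\mathbf Z_j=\E'\sum_eZ^j_e$. Iterating the first inequality, with $X'_e\le1$, gives $\E'\sum_eX'_e\le3\mathbf Z_j$. The second then gives
\begin{equation}\label{eq:excess}
\E'\sum_tX_t\le4\tau\mathbf Z_j .
\end{equation}

\emph{Step 2: bounding $\mathbf Z_j$.} By Lemma~\ref{lem:opt}, $u^j\le U^j-v^*+26\ve_j$. Also $W_{t+1}\le v^*(s_{t+1})$. For $t<\sigma$ in block $e$, it follows that
\[
\cT_tu^j\le26\ve_j+\E_t\big[\one_{\cC_e}+5200\ve_j+X_{t+1}\big].
\]
With \eqref{eq:excess}, and since $C_1=5226$,
\begin{equation}\label{eq:self}
\E'\sum_{t<\sigma}(\gamma\cT_tu^j-C_1\ve_j)_+\le5\tau\mathbf Z_j .
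\end{equation}

By Lemmas~\ref{lem:structure}, \ref{lem:bellman} and~\ref{lem:audit}, there are deterministic numbers $B_j=\tilde O(\kappa M_j(H+1/\ve_j))$, non-decreasing in $j$, such that on every trajectory
\[
j+1+\Gamma_j+8\sum_{i=1}^j\sum_t\cT_tS^i_t+\sum_{i=0}^j\sum_{t<\sigma}\xi^i_t\le B_j .
\]
Let $\mathbf Y_j=\E'\sum_{t<\sigma}Y^j_t$. It is finite, because each $y^i_t$ is bounded and is nonzero on at most $M_i(\bar n_i+\tau)$ steps. The second inequality of Lemma~\ref{lem:audit} gives
\[
\mathbf Z_j\le B_j+16(j+1)\mathbf Y_j .
\]
Conversely, apply \eqref{eq:self} at each level $i\le j$, and use the definitions of $y^i_t$ and $\lambda_i$:
\[
\mathbf Y_j\le B_j+\sum_{i\le j}25\lambda_i\tau\mathbf Z_i
\le B_j+\sum_{i\le j}\frac{25\cdot10^{-5}}{(i+1)^3}\big(B_j+16(i+1)\mathbf Y_j\big)
\le2B_j+\tfrac12\mathbf Y_j .
\]
Hence $\mathbf Y_j\le4B_j$ and $\mathbf Z_j\le65(j+1)B_j$.

\emph{Step 3: counting mistakes.} Call a step $t<\sigma$ \emph{$j$-bad} if $v^*(s_t)-W_t>5227\ve_j$. Lemma~\ref{lem:opt} gives $v^*(s_t)-W_t\le\Lambda_t+26\ve_j$, so a $j$-bad step has $X_t>\ve_j$. By \eqref{eq:excess}, from the start of any block, the conditional expected number of future $j$-bad steps is at most
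\[
T_j=260(j+1)\tau B_j/\ve_j .
\]
By Markov's inequality, $\lceil2T_j\rceil$ further $j$-bad steps occur with conditional probability at most $1/2$. Each time this happens, we restart the argument at the next block. So the total number of $j$-bad steps exceeds $r(\lceil2T_j\rceil+\tau)$ with probability at most $2^{-r}$.

Take $r=\lceil\log_2(2^{j+2}/\delta)\rceil$, and a union bound over $j$ and the event $\sigma<\infty$. With probability at least $1-\delta$, we have $\sigma=\infty$, and for every level $j$ the number of $j$-bad steps is
\[
\tilde O\big(\kappa M_j(H/\ve_j^2+H^2/\ve_j)\big).
\]

Let $C=10454$, and let $k$ and $\epsilon$ be as in the theorem. Choose the least $j\ge0$ with $5227\ve_j\le h\epsilon$. Then $h\epsilon\le C\ve_j$. For $j\ge1$ this holds by minimality, and for $j=0$ it holds because $h\epsilon\le100/(\bar p+1)=10^4\ve_0$. Thus $hg_k\le h\epsilon/C\le\ve_j$. So level $j$ exists, and $M_j\le|\cX_k||\cA|$. Every $\epsilon$-mistake is $j$-bad, and substituting $\ve_j\ge h\epsilon/C$ gives the theorem.
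\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
The states form corridors $\{(i,r):0\le r\le\ell\}$ for $1\le i\le16B$, followed by an absorbing state $(16B+1,0)$. The agent starts at $(1,0)$. Let $p=2^{4-\ell}$.

In $\mathcal M_0$, the action \emph{quit} always pays $1/2$ and the action \emph{go} always pays $0$. From $(i,r)$ with $i\le16B$, the next state is $(i+1,0)$ with probability $p$. Otherwise it is $(i,r+1)$ if the action is \emph{go} and $r<\ell$, and $(i,0)$ in the remaining cases. Rewards depend only on the action, so the one-class abstraction has error bound $0$. The MDP $\mathcal M_i$ differs from $\mathcal M_0$ only in that $(i,\ell)$ is absorbing and pays $1$. Let $\mathcal E_i$ be the event of reaching $(i,\ell)$. Below, a mistake means a $1/4$-mistake.

In $\mathcal M_0$, playing \emph{go} loses $1/2$. So at a step that is not a mistake, \emph{go} has conditional probability at most $1/2$. The expected time spent in corridor $i$ is $1/p$, and reaching $(i,\ell)$ takes $\ell$ consecutive plays of \emph{go} there. Hence $\mathcal E_i$ occurs without any mistake in corridor $i$ with probability at most $2^{-\ell}/p=1/16$.

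By averaging over corridors, there is an $i$ such that, with probability at most $1/16$, both $T(1/4)\le B$ and a mistake occurs in corridor $i$. For this $i$, the event $\mathcal E_i$ has probability at most $3/16$ in $\mathcal M_0$. It has the same probability in $\mathcal M_i$, because the two processes agree until $\mathcal E_i$ occurs.

Now work in $\mathcal M_i$. By Doob's maximal inequality, with probability at least $10/16$ we have $\Pr(\mathcal E_i\mid\cF_t)<1/2$ for all $t$. On this event the agent's value is always below $3H/4$. In corridor $i$, however,
\[
V^*\ge\gamma^\ell(1-p)^\ell H\ge(1-\ell/H-\ell p)H\ge4H/5 .
\]
Since $H/20>1/4$, every step in corridor $i$ is then a mistake. This corridor is entered almost surely, and it is left within $2^{\ell-8}$ steps with probability at most $2^{\ell-8}p=1/16$. Therefore $T(1/4)>2^{\ell-8}$ with probability at least $9/16$.
\end{proof}

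\end{document}
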